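\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[mathscr]{euscript}

\newcommand{\Nset}{\mathbb{N}}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\sQ}{\mathscr{Q}}
\newcommand{\sU}{\mathscr{U}}
\newcommand{\sfd}{\mathsf{d}}
\newcommand{\e}{\epsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{An Elementary Proof for Multiple-Source Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Hoffman,
Mohri and Zhang on multiple-source adaptation: a single
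distribution-weighted combination of the source predictors is accurate
on \emph{every} mixture of the source domains. Earlier proofs rest on
Brouwer's fixed point theorem. Ours consists of convexity, two
elementary inequalities and one double count. It uses no fixed point
theorem, no compactness and no continuity. For readers willing to
quote Brouwer's theorem, we also replace the earlier fixed point lemma
by an argument of a few lines. Finally, we show that the adaptation
theorem implies Brouwer's theorem, already for the squared loss, which
explains why a parity step remains.
\end{abstract}

\section{Introduction}

A learner is often handed several predictors, each trained on its own
population of speakers, images or product reviews, and is asked to
serve a population that blends these in unknown proportions. A fixed
average of the predictors can then fail badly.
\citet{MMR08} proposed instead to weight each predictor, at each
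input, by the probability of that input under its source domain. For
deterministic labels, they proved that one such rule is accurate on
all mixtures at once, and they later treated targets close to a
mixture in R\'enyi divergence \citep{MMR09}. The main theorem of
\citet[Theorem~3]{HMZ17} establishes the mixture guarantee for
stochastic labels. Their other guarantees are derived from it.

The proofs of this theorem that we know of \citep{MMR08,HMZ17,HMZ18}
share one plan. The rule is smoothed so that its losses are continuous
in its parameter. A self-map of the simplex is built from these losses
and smoothed with a second parameter. Brouwer's theorem supplies a
fixed point, at which no source loss is much above the average, and
convexity bounds the average. Later work builds on the theorem
\citep{CMSZ21} or studies other combination rules. \citet{CMZ26}
obtain a robust gate for generative models from Kakutani's theorem.
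\citet{ZMF26} obtain a rule from a convex program, with a guarantee
that carries an additional residual term.

Our first contribution is a proof that cites no outside result. We
restrict the parameter to a multiplicative grid. From one grid point
to the next, no weight of the rule grows by more than a factor $r$, at
any input and for any distributions. We color each grid point by its
worst domain, and a double count finds neighboring points carrying all
the colors. The entire argument is about as long as what earlier
proofs need \emph{after} quoting Brouwer's theorem. It also dispenses
with the continuity of the loss, and it makes the smoothing optional.

Two ingredients are not ours, though we prove both in full. The bound
on the average loss is that of \citet{MMR08} and \citet{HMZ17}. The
double count is a version of the lemma of \citet{Sperner28} for the
triangulation of \citet{Freudenthal42}, in the manner of
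\citet{Kuhn60,Kuhn68}, \citet{Cohen67} and \citet{Gale79}. We run it
on an infinite orthant, where it needs no induction on the dimension.
Exponential weights are, of course, familiar from on-line learning
\citep{LW94}. What we add is the estimate~\eqref{eq:stable}, which
lets the count act directly on the combination rule.

Our second contribution concerns the role of Brouwer's theorem. If it
may be quoted, a few lines finish the proof, with no second smoothing
parameter. Conversely, the adaptation theorem implies it. Thus any
proof must contain or quote an argument of that strength.

\section{Problem set-up}
\label{sec:setup}

We use the setting of \citet{HMZ17}. The input space is $\cX$, the
output space $\cY$ is convex, and the loss
$L\colon\cY\times\cY\to\Rset_+$ is convex in its first argument. For a
distribution $\sD$ over $\cX\times\cY$, we write $\sD(x)$ for its
marginal on $\cX$ and set
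$\cL(\sD,h)=\mathbb{E}_{(x,y)\sim\sD}[L(h(x),y)]$. The uniform
distribution over $\cX$ is $\sU$. We write sums over $\cX$;
Section~\ref{sec:analysis} reads the same with densities and
integrals.

There are $p$ source domains $\sD_1,\dots,\sD_p$, with a common
conditional distribution of $y$ given $x$, and $p$ predictors
$h_k\colon\cX\to\cY$. Let $\ell_k(x)=\mathbb{E}[L(h_k(x),y)\mid x]$.
The assumptions are that, for some $\e,M\ge0$,
\begin{equation}
\label{eq:assume}
\cL(\sD_k,h_k)=\sum_x\sD_k(x)\ell_k(x)\le\e\quad\text{for all }k\in[p],
\qquad
\frac1p\sum_{k=1}^p\sum_x\sU(x)\ell_k(x)\le M.
\end{equation}

Let $\Delta$ be the probability simplex in $\Rset^p$, and let
$\sD_z=\sum_kz_k\sD_k$ for $z\in\Delta$. For $\eta>0$, the
distribution-weighted combination is
\[
h_z^\eta(x)=\sum_{k=1}^pw_k(z,x)\,h_k(x),
\qquad
w_k(z,x)=\frac{z_k\sD_k(x)+\eta\,\sU(x)/p}{\sD_z(x)+\eta\,\sU(x)}.
\]
The weights sum to one. By convexity, for each $j\in[p]$,
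\begin{equation}
\label{eq:jensen}
\cL(\sD_j,h_z^\eta)\le R_j(z),
\qquad\text{where}\quad
R_j(z)=\sum_x\sD_j(x)\sum_{k=1}^pw_k(z,x)\,\ell_k(x).
\end{equation}

\section{Theoretical analysis}
\label{sec:analysis}

We first prove the main theorem (Section~\ref{sec:mixture}). We then
recall how the guarantees for arbitrary targets, estimated
distributions and distinct conditionals follow from it
(Section~\ref{sec:arbitrary}).

\subsection{Mixture target distribution}
\label{sec:mixture}

Let $\Nset=\{0,1,2,\dots\}$ and fix $r>1$. To each $n\in\Nset^p$ we
associate the parameter
\[
z(n)=\frac{(r^{n_1},\dots,r^{n_p})}{Z(n)}\in\Delta,
\qquad Z(n)=\sum_{k=1}^pr^{n_k}.
\]

\begin{lemma}
\label{lemma:ineq}
For all $z\in\Delta$, $j\in[p]$, $n\in\Nset^p$ and $m\in n+\{0,1\}^p$,
\begin{align}
\sum_{k=1}^pz_kR_k(z)&\le\e+\eta M,\label{eq:average}\\
R_j(z(m))&\le r\,R_j(z(n)).\label{eq:stable}
\end{align}
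\end{lemma}

\begin{proof}
We have $\sD_z(x)w_k(z,x)\le z_k\sD_k(x)+\eta\,\sU(x)/p$. Multiplying
by $\ell_k(x)$, summing over $k$ and $x$, and using \eqref{eq:assume}
gives \eqref{eq:average}.

The weights $w_k(z(n),x)$ are obtained by normalizing the numbers
$r^{n_k}\sD_k(x)+Z(n)\,\eta\,\sU(x)/p$. Passing from $n$ to $m$
multiplies each of these numbers by a factor in $[1,r]$. Hence
$w_k(z(m),x)\le r\,w_k(z(n),x)$, which gives \eqref{eq:stable}.
\end{proof}

\begin{lemma}
\label{lemma:count}
Color $\Nset^p$ with the colors $1,\dots,p$ so that each point having
a zero coordinate receives the index of its first zero coordinate.
Then, for infinitely many $n\in\Nset^p$, the cube $n+\{0,1\}^p$
contains all $p$ colors.
\end{lemma}

\begin{proof}
A \emph{chain} is a subset of such a cube that is totally ordered
coordinatewise. Its steps, from each point to the next, raise disjoint
nonempty sets of coordinates by one. A \emph{room} is a chain of $p+1$
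points. A \emph{door} is a chain of $p$ points, one of each color. Let
$e_1,\dots,e_p$ be the unit vectors.

(i) \emph{A room contains zero or two doors.} If it contains a door,
then exactly one color appears twice, and either point of that color
can be deleted.

(ii) \emph{A door lies in exactly two rooms, unless some coordinate is
zero throughout the door, in which case it lies in exactly one.} A
door has $p-1$ steps, so there are two cases. If one step raises two
coordinates, then all coordinates are raised, and the rooms arise by
splitting that step in either order. Otherwise each step raises one
coordinate, and exactly one coordinate $k$ is constant. The rooms then
arise by appending the last point plus $e_k$, or by prepending the
first point minus $e_k$. The latter leaves $\Nset^p$ exactly when
coordinate $k$ is zero.

(iii) \emph{Exactly one door has a coordinate that is zero
throughout.} On such a door, each color is the index of the first zero
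coordinate. This index cannot decrease along a chain, so the $k$th
point has color $k$. Hence coordinate $k$ is zero up to the $k$th
point and is positive, so equal to one, after it. The door is
therefore $0,\ e_1,\ e_1+e_2,\ \dots,\ e_1+\dots+e_{p-1}$, and this
chain is indeed a door.

If there were finitely many doors, the number of pairs formed by a
door and a room containing it would be even by (i), and odd by (ii)
and (iii). So there are infinitely many doors, while each cube
contains only finitely many.
\end{proof}

\begin{theorem}
\label{th:main}
Let $\delta>0$, and let $\eta>0$ satisfy $\eta M<\delta$. Then some
$z\in\Delta$ satisfies $\cL(\sD_\lambda,h_z^\eta)\le\e+\delta$ for all
$\lambda\in\Delta$ simultaneously.
\end{theorem}

\begin{proof}
Choose $r>1$ with $r(\e+\eta M)<\e+\delta$, and let
$V=\inf_n\max_kR_k(z(n))$. Color each $m\in\Nset^p$ that has no zero
coordinate by an index $k$ maximizing $R_k(z(m))$, and color the other
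points as Lemma~\ref{lemma:count} prescribes.

Suppose that the cube $n+\{0,1\}^p$ contains all colors. Given $k$,
take a point $m$ of color $k$ in it. Either $m_k=0$, so that $n_k=0$
and $z_k(n)=1/Z(n)$, or $V\le R_k(z(m))\le r\,R_k(z(n))$ by
\eqref{eq:stable}. The indices of the first kind have total weight at
most $p/Z(n)$. Thus, by \eqref{eq:average},
\[
\Big(1-\frac{p}{Z(n)}\Big)V
\le r\sum_{k=1}^pz_k(n)\,R_k(z(n))
\le r(\e+\eta M).
\]
By Lemma~\ref{lemma:count}, this holds for infinitely many $n$, hence
with $Z(n)$ arbitrarily large. Therefore $V\le r(\e+\eta M)<\e+\delta$,
and some grid point $z$ has $R_k(z)<\e+\delta$ for all $k$. By
\eqref{eq:jensen},
$\cL(\sD_\lambda,h_z^\eta)\le\sum_k\lambda_kR_k(z)<\e+\delta$ for
every $\lambda\in\Delta$.
\end{proof}

This proves Theorem~3 of \citet{HMZ17}, which asserts the conclusion
for some $\eta>0$ and assumes in addition that $L$ is continuous.

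The proof also covers $\eta=0$. All coordinates of $z(n)$ are
positive, so the unsmoothed rule $h_{z(n)}^0$ is defined on the union
of the supports of the sources. The argument applies there unchanged,
and the assumption involving $M$ is then not needed.

\subsection{Arbitrary target distribution}
\label{sec:arbitrary}

We include the remaining guarantees of \citet{HMZ17} for completeness.
The argument is theirs and that of \citet{MMR09}. Assume now that
$L(h_k(x),y)\le M$ for all $k$, $x$ and $y$. For $\alpha>1$, let
\[
\sfd_\alpha(\sP\parallel\sQ)
=\Big[\sum_{x,y}\sP(x,y)^\alpha\sQ(x,y)^{1-\alpha}\Big]^{\frac1{\alpha-1}}
\]
be the exponential of the R\'enyi divergence. A bound involving an
infinite divergence is read as $+\infty$. If the loss of $h$ is at
most $M$, then H\"older's inequality gives
\begin{equation}
\label{eq:holder}
\cL(\sP,h)
\le\Big[\sfd_\alpha(\sP\parallel\sQ)\,
\mathbb{E}_{\sQ}\big[L(h(x),y)^{\frac{\alpha}{\alpha-1}}\big]\Big]^{\frac{\alpha-1}{\alpha}}
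\le\big[\sfd_\alpha(\sP\parallel\sQ)\,\cL(\sQ,h)\big]^{\frac{\alpha-1}{\alpha}}M^{\frac1\alpha}.
\end{equation}

\begin{corollary}
Let $\sQ_1,\dots,\sQ_p$ be distributions with a common conditional,
and let $\e'=\max_k\cL(\sQ_k,h_k)$. For each $\delta>0$, there are
$\eta>0$ and $z\in\Delta$ such that the rule $h_z^\eta$ built from the
$\sQ_k$ satisfies, for all targets $\sD_T$ and all $\alpha>1$,
\[
\cL(\sD_T,h_z^\eta)\le
\Big[(\e'+\delta)\inf_{\lambda\in\Delta}
\sfd_\alpha(\sD_T\parallel\sQ_\lambda)\Big]^{\frac{\alpha-1}{\alpha}}M^{\frac1\alpha}.
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:main} to the $\sQ_k$. The loss of $h_z^\eta$ is
at most $M$ by convexity, so \eqref{eq:holder} applies with
$\sP=\sD_T$ and $\sQ=\sQ_\lambda$, for every $\lambda$.
\end{proof}

The choice $\sQ_k=\sD_k$ gives Theorem~4 of \citet{HMZ17}. Taking for
$\sQ_k$ estimates of the $\sD_k$, with a common conditional as their
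proof also requires, gives their Theorem~5. The choice
$\sQ_k(x,y)=\sD_k(x)\sD_T(y\mid x)$ gives their Theorem~6, in which
the sources may have distinct conditionals. In the last two cases,
\eqref{eq:holder} bounds $\e'$ by
$\max_k[\e\,\sfd_\alpha(\sQ_k\parallel\sD_k)]^{(\alpha-1)/\alpha}M^{1/\alpha}$,
which is their $\widehat\e$ and their $\e_T$ respectively.

\section{Relation to Brouwer's theorem}

Brouwer's theorem states that a continuous map from a nonempty compact
convex subset of $\Rset^d$ to itself has a fixed point. We now relate
it to Theorem~\ref{th:main} in both directions. Nothing in
Section~\ref{sec:analysis} depends on this section.

\subsection{A short fixed point proof}

Suppose, as in earlier proofs, that Brouwer's theorem is available and
that the functions $F_k(z)=\cL(\sD_k,h_z^\eta)$ are continuous. Then
only \eqref{eq:jensen} and \eqref{eq:average} are needed. Let
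$c=\e+\eta M$. If every $z$ had $\max_kF_k(z)>c$, normalizing the
vector $(\max\{F_k(z)-c,0\})_{k\in[p]}$ would define a continuous
self-map of $\Delta$. At a fixed point, $F_k(z)>c$ whenever $z_k>0$,
which contradicts $\sum_kz_kF_k(z)\le c$. So some $z$ has
$F_k(z)\le c$ for all $k$, and Theorem~\ref{th:main} follows.

This device is the standard one for deriving the covering lemma of
\citet{KKM29} from Brouwer's theorem.

\subsection{The converse}

One might hope to replace Lemma~\ref{lemma:count} by a minimax or
convex optimization argument. The next result shows that such an
argument would also prove Brouwer's theorem.

\begin{proposition}
\label{prop:converse}
Assume only the conclusion of Theorem~3 of \citet{HMZ17}, for the
squared loss, finite input spaces and labels identically zero. Then
the following can be deduced by elementary limit arguments.
\begin{enumerate}
\item[(a)] For every $B\in\Rset^{p\times p}$, some $z\in\Delta$
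satisfies $(Bz)_j\le z^\top Bz$ for all $j\in[p]$.
\item[(b)] Brouwer's theorem.
\end{enumerate}
\end{proposition}

Statement (a) is the existence of a symmetric Nash equilibrium in a
symmetric two-player game. The passage from (a) to (b) follows an idea
of \citet{MT05}. The proof is in Appendix~\ref{app:converse}.

\section{Conclusion}

We proved the multiple-source adaptation theorem from two properties
of the distribution-weighted rule: its average loss is small, and its
weights change slowly along a multiplicative grid. One double count
turns these into a bound for every source at once. A step of that
strength is to be expected in any proof, since the theorem implies
Brouwer's.

\appendix

\section{Proof of Proposition~\ref{prop:converse}}
\label{app:converse}

Throughout, $\cX$ is finite, $\cY=\Rset$ and
$\cL(\sD,h)=\sum_x\sD(x)h(x)^2$. A finite $M$ in \eqref{eq:assume}
then always exists. Since (a) is trivial for $p=1$, we prove it for
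$p\ge2$.

\paragraph{Removing $\eta$ and $\delta$.}
We first show that if every $\sD_k$ is positive on $\cX$ and
$\cL(\sD_k,h_k)\le\e$ for all $k$, with $\e>0$, then some $z\in\Delta$
satisfies
\begin{equation}
\label{eq:exact}
\cL(\sD_j,h_z^0)\le\e\quad\text{for all }j\in[p].
\end{equation}
Add new inputs $a_1,\dots,a_p$. Halve $\sD_k$ on $\cX$ and place the
remaining mass $1/2$ on $a_k$. Set $h_k(a_k)=0$ and $h_k(a_j)=H>0$ for
$j\ne k$. Each predictor now has loss at most $\e/2$ on its own
domain. The assumed theorem gives $\eta$ and $z$, depending on $H$,
for which the combination has loss at most $\e/2+1/H$ on each new
domain. With $u=1/(|\cX|+p)$, its value at $a_1$ is
\[
H\Big(1-\frac1p\Big)\frac{\eta u}{z_1/2+\eta u}
\ \ge\ \frac H2\cdot\frac{\eta u}{1+\eta u}.
\]
Half the square of this value is at most $\e/2+1/H$, so $\eta\to0$ as
$H\to\infty$. Pass to a sequence along which the parameter converges,
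and call its limit $z$. By positivity, the combination converges on
$\cX$ to $h_z^0$. Discarding the nonnegative loss on the new inputs
yields \eqref{eq:exact}.

\paragraph{Proof of (a).}
The claim is unaffected by adding a constant to a column of $B$, or by
multiplying $B$ by a positive number. So assume that $B_{ii}=0$ and
$|B_{ki}|\le1$ for all $i,k$. For $0<t<1$, let
$\cX=[p]\times\{-1,1\}$ and
\[
\sD_k(i,s)=\frac{1+stB_{ki}}{2p},
\qquad
h_k(i,s)=1+st^2\,\mathbf{1}_{i=k}.
\]
Then $\cL(\sD_k,h_k)=1+t^4/p$. Take $z$ as in \eqref{eq:exact} for
this value of $\e$, and let $b_i=\sum_kz_kB_{ki}$. We have
$h_z^0(i,s)=1+st^2z_i/(1+stb_i)$. Since $(1+v)^2\ge1+2v$, for every
$j$,
\[
\frac{t^4}{p}
\ \ge\ \cL(\sD_j,h_z^0)-1
\ \ge\ \frac{t^2}{p}\sum_{i=1}^pz_i\sum_{s=\pm1}s\,\frac{1+stB_{ji}}{1+stb_i}
\ =\ \frac{2t^3}{p}\sum_{i=1}^pz_i\,\frac{B_{ji}-b_i}{1-t^2b_i^2}.
\]
The last sum is thus at most $t/2$. Let $t\to0$ along a sequence for
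which $z$ converges. The limit satisfies
$(Bz)_j-z^\top Bz=\sum_iz_i(B_{ji}-b_i)\le0$ for all $j$.

\paragraph{Proof of (b).}
Let $C\subset\Rset^d$ be nonempty, compact and convex, let
$f\colon C\to C$ be continuous, and let $\gamma>0$. Choose
$x_1,\dots,x_p\in C$ such that every point of $C$ is within Euclidean
distance $\gamma$ of one of them. Apply (a) to
$B_{ji}=-\|x_j-f(x_i)\|^2$, and let $y=\sum_iz_if(x_i)\in C$. Then
\[
(Bz)_j=-\|x_j-y\|^2-\sum_{i=1}^pz_i\|y-f(x_i)\|^2.
\]
Since $z^\top Bz$ is the $z$-average of the $(Bz)_j$, statement (a)
shows that each $j$ with $z_j>0$ maximizes $(Bz)_j$. For such $j$, the
point $x_j$ is nearest to $y$ among $x_1,\dots,x_p$, so
$\|x_j-y\|\le\gamma$. Hence
\[
\|f(y)-y\|\le\sum_{j=1}^pz_j\|f(y)-f(x_j)\|
\le\sup_{\|x-x'\|\le\gamma}\|f(x)-f(x')\|.
\]
The right-hand side tends to zero with $\gamma$, by uniform
continuity. Thus $\|f(y)-y\|$ has infimum zero on $C$, and by
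compactness the infimum is attained. \qed

\end{document}
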